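# Sudakov-Type Lower Bounds for Online Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a class whose metric entropy in the sup norm is of order $\varepsilon^{-p}$ with $p<2$, the chaining forecaster of Gaillard and Gerchinovitz (2015) has regret $\mathcal O(T^{p/(p+2)})$ for the square loss. We determine how far below this rate any forecaster can go on a convex class. Every convex class with entropy of order $\varepsilon^{-p}$ has, at every large horizon, minimax regret at least of order $T^{p/(2p+2)}$ if $p<1$, and $T^{p/(3p+2)}$ if $p\ge1$. Examples show that the first bound is sharp up to a constant and the second up to a factor $\log T$. The best possible exponent is therefore neither continuous nor monotone in $p$: it falls from $1/4$ to $1/5$ at $p=1$. The main step is geometric. When $p<1$, a convex class contains at every scale an approximate copy of Euclidean linear regression, in a dimension proportional to its entropy.

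## 1 Introduction

Online regression is played over $T$ rounds. In round $t$ the forecaster is shown an input $x_t\in\mathcal X$, predicts $\hat y_t\in\mathbb R$, and then sees a label $y_t\in[-1,1]$. Its regret against a class $\mathcal F$ is
$$\operatorname{Reg}_T(\mathcal F)\triangleq\sum_{t=1}^T(y_t-\hat y_t)^2-\inf_{f\in\mathcal F}\sum_{t=1}^T\bigl(y_t-f(x_t)\bigr)^2 .$$
The minimax regret $V_T(\mathcal F)$ is the infimum over forecasters of the worst-case regret. All our classes take values in $[-1/2,1/2]$. A similar margin between functions and labels is assumed in the lower bounds of Rakhlin and Sridharan (2014) and Jia et al. (2025).

Let $\log\mathcal N_\infty(\mathcal F,\varepsilon)$ be the metric entropy in the sup norm. Gaillard and Gerchinovitz (2015) bounded the regret of an explicit forecaster by a Dudley integral of this entropy. Suppose that
$$\Lambda^{-1}\varepsilon^{-p}\le\log\mathcal N_\infty(\mathcal F,\varepsilon)\le\Lambda\,\varepsilon^{-p}\qquad\text{for all }\varepsilon\in(0,1/8].\tag{1}$$
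For $p<2$ their bound is $\mathcal O(T^{p/(p+2)})$, which is optimal for Hölder balls. They also point out that the relevant quantity is the smaller sequential entropy, so their bound may be loose on other classes.

We ask how loose it can be. For arbitrary classes, (1) is compatible with logarithmic regret (Remark 3). For convex classes, we prove that (1) implies, for all large $T$,
$$V_T(\mathcal F)\ge c\,T^{\alpha(p)},\qquad\alpha(p)\triangleq\begin{cases}\dfrac{p}{2p+2}&\text{if }p<1,\\[2mm]\dfrac{p}{3p+2}&\text{if }p\ge1,\end{cases}\tag{2}$$
and that the exponent $\alpha(p)$ cannot be increased for any $p>0$. We call (2) a *Sudakov-type regret bound*, by analogy with the converse of Dudley's bound for Gaussian processes.

This caps the gain from any refinement of the chaining forecaster, including one based on sequential entropy. On a convex class satisfying (1), the regret of that forecaster is $\mathcal O(V_T^{4/3})$ when $p<1$ and $\mathcal O(V_T^{2})$ when $p<2$.

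### 1.1 Why a direct packing argument fails

Suppose that $e^n$ functions of $\mathcal F$ are $\delta$ apart in some $L_2(\mu)$. Then a regret of order $n$ can be forced in $n/\delta^2$ rounds. Separation in the sup norm is much weaker, because each pair of functions may need its own witness point.

The three convex classes below each contain $e^{\Theta(n)}$ functions at sup distance of order $\varepsilon$. The entries are orders of magnitude, given only as a guide.

| Class | $L_2$ separation of $e^{\Theta(n)}$ functions | Rounds to force regret $n$ |
|---|---|---|
| Cube $[-\varepsilon,\varepsilon]^n$, on $n$ points | $\varepsilon$ | $n/\varepsilon^2$ |
| Linear forms of norm $\le\varepsilon$, on the unit ball of $\mathbb R^n$ | $\varepsilon/\sqrt n$ | $n^2/\varepsilon^2$ |
| $\ell_1$-ball of radius $\varepsilon$, on $2^n$ points | $\varepsilon/n$ | $n^3/\varepsilon^2$ |

With $n=\varepsilon^{-p}$, the rows give the exponents $p/(p+2)$, $p/(2p+2)$ and $p/(3p+2)$. At scale $\varepsilon/t$ the $\ell_1$-ball has entropy about $nt$, so it fits under the profile (1) only when $p\ge1$. This accounts for the threshold. The difficulty is to rule out everything between the last two rows when $p<1$.

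### 1.2 Finding a linear regression problem inside a convex class

We represent functions and inputs by two convex sets $K$ and $L$ in a common Euclidean space, so that evaluation is a multiple of the inner product. The proof then has two stages.

- *Inflation.* Starting from tiny copies, we stretch $K$ and $L$ along complementary subspaces while keeping a Gaussian potential below a barrier. The entropy of the class forces this process to stop. When it stops, $K$ and $L$ are both large in $m$ common directions, for some $m$.
- *Extraction.* These directions carry an approximate copy of linear regression in $\mathbb R^m$, with amplitude roughly $\varepsilon n/m$ or more. The copy has entropy $m$ at that scale. When $p<1$, this forces $m$ to be of order $n$.

### 1.3 Comparison with earlier works and main contributions

**Lower bounds for online regression.** Haussler and Opper (1997) and Yang and Barron (1999) bound cumulative risk from below by Hellinger or $L_2$ packings. Our Lemma 1 is their argument. Rakhlin and Sridharan (2014) prove lower bounds in terms of sequential entropy, after modifying the class when $p<2$. Jia et al. (2025) remove the modification. They obtain $T^{p/(p+2)}$, up to logarithms, for every class whose sequential entropy, or sup-norm entropy on $T$ points, is of order $\varepsilon^{-p}$. These hypotheses do not follow from (1).

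The entropy on the whole domain appears in the upper bounds of Vovk (2006) and Gaillard and Gerchinovitz (2015). Besov balls, for which the chaining rate is the right one, are treated by Liautaud et al. (2025). We know of no earlier lower bound in terms of this entropy that applies to every convex class.

**Earlier uses of the geometric tools.** The greedy choice of points in Theorem 3 is a known device. Ullrich (2025) compares sampling and entropy numbers of convex classes by an argument of this kind. Comparisons between entropy and volumes under decay assumptions go back to Milman and Pisier (1987) and Pajor and Tomczak-Jaegermann (1989). Choosing a Euclidean structure through a Gaussian functional is the idea behind the $\ell$-position of Figiel and Tomczak-Jaegermann (1979); see also Dadush et al. (2018). Our potential is a Gaussian version of the offset complexity of Rakhlin and Sridharan (2014). Lemma 7 adapts the proof of Pisier's $K$-convexity estimate (see Pisier, 1989). We have not found Theorem 4, or the inflation argument that proves it, in this literature.

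**Main contributions and outline.** Section 2.2 gives a short lower bound valid for all convex classes. Section 2.3 contains our main result, which improves this bound for $p<1$ with no logarithmic loss. Section 3 constructs the matching examples. Appendix A states the classical facts that we use, and Appendix B proves the lemmas.

### 1.4 Definitions and notation

A set is *$\delta$-separated* if its pairwise distances exceed $\delta$. We use three measures of size.

- $\mathcal N_\infty(\mathcal F,\varepsilon)$ is the least cardinality of a sup-norm $\varepsilon$-net of $\mathcal F$ contained in $\mathcal F$.
- $\mathcal P_2(\mathcal F,\delta)$ is the supremum, over finitely supported probabilities $\mu$, of the cardinality of a subset of $\mathcal F$ that is $\delta$-separated in $L_2(\mu)$.
- An *$\varepsilon$-cluster* is a finite subset of $\mathcal F$ whose pairwise sup distances lie in $(\varepsilon,4\varepsilon]$. The *local entropy* $h(\mathcal F,\varepsilon)$ is the supremum of the log-cardinalities of $\varepsilon$-clusters.

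Taking a maximal $\varepsilon$-separated set in each ball of a $2\varepsilon$-net gives $\log\mathcal N_\infty(\mathcal F,\varepsilon)\le\log\mathcal N_\infty(\mathcal F,2\varepsilon)+h(\mathcal F,\varepsilon)$. If $\mathcal F$ is convex, clusters can be shrunk, so $h(\mathcal F,\cdot)$ is nonincreasing. Hence, for every integer $q\ge1$,
$$\log\mathcal N_\infty(\mathcal F,\varepsilon)\le\log\mathcal N_\infty(\mathcal F,2^q\varepsilon)+q\,h(\mathcal F,\varepsilon).\tag{3}$$

A *body* is a nonempty compact convex set $K=-K$ in a finite-dimensional space; its interior may be empty. We write $|\cdot|$ for the Euclidean norm, $G$ for a standard Gaussian vector, and $w(K)\triangleq\mathbb E\max_{u\in K}\langle u,G\rangle$.

## 2 Sudakov-Type Regret Bounds

### 2.1 Preliminary: two standard lemmas

The first lemma reduces our task to finding $L_2$ packings. Its proof uses i.i.d. data whose regression function lies in $\mathcal F$, so all our lower bounds already hold for such data.

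**Lemma 1.** *For every class $\mathcal F$, every $\delta>0$ and every $T\ge1$,*
$$V_T(\mathcal F)\ge\tfrac34\min\bigl\{\log\mathcal P_2(\mathcal F,\delta),\,T\delta^2/8\bigr\}-1 .$$

**Lemma 2.** *Let $K$ be a body and $E$ a subspace of codimension at most $m$. Then $K$ can be partitioned into at most $65^m$ cells, such that any two points $u,u'$ of the same cell satisfy $u-u'\in\frac1{16}K+(3K\cap E)$.*

Both proofs are in Appendix B.1.

### 2.2 A lower bound for all convex classes

**Theorem 3.** *Let $\mathcal F$ be convex, let $\varepsilon>0$, and let $n$ be a real number with $1\le n\le h(\mathcal F,\varepsilon)$. Then*
$$\log\mathcal P_2\bigl(\mathcal F,\varepsilon/(45n)\bigr)\ge n/5 .$$
*Consequently, for an absolute constant $c>0$, every convex class satisfies*
$$V_T(\mathcal F)\ge c\min\bigl\{h(\mathcal F,\varepsilon),\,(T\varepsilon^2)^{1/3}\bigr\}-1\qquad\text{for all }T\ge1,\ \varepsilon>0.$$

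For instance, if a convex class is not totally bounded, then (3) shows that $h(\mathcal F,\varepsilon)=\infty$ for some $\varepsilon$. Its minimax regret is therefore $\Omega(T^{1/3})$.

**Proof.** Let $\mathcal G\subseteq\mathcal F$ be the convex hull of an $\varepsilon$-cluster with at least $e^n$ elements. The body $K=\mathcal G-\mathcal G$ contains a translate of the cluster, and all its elements have sup norm at most $4\varepsilon$.

Let $m=\lceil n/5\rceil\le n$. We construct $g_1,\dots,g_m\in K$ and $x_1,\dots,x_m\in\mathcal X$ such that
$$g_i(x_i)>\varepsilon/4\qquad\text{and}\qquad g_i(x_j)=0\ \text{ for }j<i .$$
At step $i$, apply Lemma 2 with the subspace of functions vanishing at $x_1,\dots,x_{i-1}$. Since $65^{i-1}<e^n$, two points of the translated cluster share a cell. This yields $z\in3K$ that vanishes at $x_1,\dots,x_{i-1}$ and has $\|z\|_\infty>\varepsilon-\varepsilon/4$. We take $g_i=\pm z/3$ and a suitable $x_i$.

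Write $g_i=f_i^+-f_i^-$ with $f_i^\pm\in\mathcal G$. By convexity, $\mathcal F$ contains $\frac1m\sum_i(f_i^-+s_ig_i)$ for all $s\in[0,1]^m$. The values of these functions at $x_1,\dots,x_m$ fill a parallelotope of volume at least $(\varepsilon/(4m))^m$.

Let $\mu$ be uniform on these points and let $\delta=\varepsilon/(45m)$. By Fact A2, a $\delta$-ball of $L_2(\mu)$ has volume at most $(\sqrt{2\pi e}\,\delta)^m$. Since $4e\sqrt{2\pi e}<45$, a maximal $\delta$-separated subset of the parallelotope has at least $e^m$ elements. This proves the first claim.

For the second, apply the first claim and Lemma 1 with $n$ equal to the minimum in the statement. If that minimum is below $1$, the bound holds because $V_T(\mathcal F)\ge0$. ∎

### 2.3 A stronger lower bound when the entropy grows slowly

Our main result replaces $\varepsilon/n$ by $\varepsilon/\sqrt n$.

**Theorem 4.** *Let $p\in(0,1)$ and $D\ge1$. Let $\mathcal F$ be convex, $\varepsilon>0$ and $n\ge20$.*

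- *Assume that $h(\mathcal F,\varepsilon)\ge n$.*
- *Assume that $\log\mathcal N_\infty(\mathcal F,\varepsilon/t)\le D\,n\,t^p$ for all $t\ge1$.*

*Then, for a constant $c>0$ depending only on $p$ and $D$,*
$$\log\mathcal P_2\bigl(\mathcal F,c\,\varepsilon/\sqrt n\bigr)\ge c\,n,\qquad\text{and}\qquad V_T(\mathcal F)\ge c\,n-1\quad\text{for all }T\ge n^2/\varepsilon^2 .$$

Together, Theorems 3 and 4 give the bound (2).

**Corollary 5.** *For all $p>0$ and $\Lambda\ge1$ there are $c>0$ and $T_0$ such that every convex class satisfying (1) has $V_T(\mathcal F)\ge c\,T^{\alpha(p)}$ for all $T\ge T_0$.*

**Proof.** Choose $q$ with $2^{qp}\ge2\Lambda^2$. For $\varepsilon\le2^{-q}/8$, inequalities (1) and (3) give $h(\mathcal F,\varepsilon)\ge n\triangleq\varepsilon^{-p}/(2q\Lambda)$. If $p\ge1$, apply Theorem 3 with $\varepsilon=T^{-1/(3p+2)}$. If $p<1$, apply Theorem 4 with $D=2q\Lambda^2$ and $\varepsilon=T^{-1/(2p+2)}$, for which $n^2/\varepsilon^2\le T$. ∎

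**Remark 1.** Theorem 4 is false for $p=1$. Otherwise every convex class with entropy of order $1/\varepsilon$ would have regret $\Omega(T^{1/4})$, contrary to Theorem 11 below.

The proof of Theorem 4 relies on the following potential. For a body $K\subseteq\mathbb R^d$, let $P_K$ be the Euclidean projection onto $K$, and set
$$\Phi(K)\triangleq\mathbb E\max_{u\in K}\Bigl\{\langle u,G\rangle-\tfrac12|u|^2\Bigr\},\qquad M_K\triangleq\mathbb E\bigl[P_K(G)\,G^\top\bigr].$$
Note that $0\le\Phi(K)\le w(K)$. The next two lemmas are proved in Appendix B.2. The first says that $M_K$ controls the cost of stretching $K$. The second says that the Gaussian vector $M_KG$ nearly belongs to a small multiple of $K$.

**Lemma 6.** *The matrix $M_K$ is symmetric and satisfies $0\preceq M_K\preceq I$. Moreover $\mathbb E|P_K(G)|^2\le2\Phi(K)$, and for every orthogonal projection $\Pi$ and every $s>0$,*
$$\Phi\bigl((I+s\Pi)K\bigr)\le\Phi(K)+s\operatorname{tr}(\Pi M_K)+s^2d/2 .$$

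**Lemma 7.** *Let $S:\mathbb R^m\to\mathbb R^d$ be linear with operator norm at most $1$, let $\ell\ge1$ be an integer, and let $\xi$ be a standard Gaussian vector of $\mathbb R^m$. There is a measurable map $u:\mathbb R^m\to2\ell K$ such that*
$$\mathbb E|u(\xi)-M_KS\xi|^2\le(\ell2^{-\ell})^2\cdot2\Phi(K).$$
*Moreover $\mathbb E|M_KS\xi|^2\le2\Phi(K)$.*

**Proof (of Theorem 4).** The constants $c,C>0$ depend only on $p$ and $D$, and may change from line to line.

Let $\mathcal G\subseteq\mathcal F$ be the convex hull of an $\varepsilon$-cluster with at least $e^n$ elements. Choose a finite set $\mathcal X_0\subseteq\mathcal X$ on which the cluster is still $\varepsilon$-separated. We view functions on $\mathcal X_0$ as vectors of $\mathbb R^d$, where $d=\operatorname{card}\mathcal X_0$, and we set
$$K_0\triangleq\frac n\varepsilon(\mathcal G-\mathcal G),\qquad L_0\triangleq\{b\in\mathbb R^d:\|b\|_1\le1\}.$$
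In the sup norm, $K_0$ has radius at most $4n$ and contains an $n$-separated set of at least $e^n$ points.

A *pair at level $\tau>0$* is a pair of bodies $(K,L)=(AK_0,A'L_0)$, where $A,A'$ are square matrices with $A^\top A'=\tau I$. For such a pair, the norm $\|u\|_L\triangleq\max_{v\in L}\langle u,v\rangle$ satisfies
$$\|A\varphi\|_L=\tau\|\varphi\|_\infty\qquad\text{for all }\varphi\in\mathbb R^d.\tag{4}$$

*Part 1: pairs at level 1 have a large potential.*

Let $C_0$ be the constant of Fact A3, and let $c_0=\min\{1/36,\,1/(162C_0^2)\}$. We claim that every pair at level $1$ satisfies
$$\Phi(K)+\Phi(L)>c_0n .\tag{5}$$
Suppose not. Put $r=\sqrt{c_0n}$ and $j=\lceil9C_0^2r^2\rceil$. The body $K_r=\{u\in K:|u|\le r\}$ has
$$w(K_r)\le\Phi(K)+r^2/2\le3r^2/2 .$$
By Fact A3, there is a subspace $E$ of codimension at most $j$ such that $|u|\le r/2$ on $K_r\cap E$. Then $|u|\le r$ on all of $K\cap E$, since a longer vector could be rescaled to length $r$. In the same way, $|v|\le r$ on $L\cap F$ for a subspace $F$ of codimension at most $j$.

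Partition $K$ by Lemma 2 applied with $E$. Fix a cell and a point $u_0$ in it. Every $u$ in this cell can be written
$$u=u_0+u_1/16+z,\qquad u_1\in K,\quad|z|\le3r .$$
The linear form $\langle z,\cdot\rangle$ is bounded by $3r^2$ on $L\cap F$. By the Hahn–Banach theorem, it agrees on $F$ with a form $\langle z',\cdot\rangle$ such that $\|z'\|_L\le3r^2\le n/12$. Thus $y(u)\triangleq z-z'$ belongs to $F^\perp$, and (4) gives
$$\|u-u_0-y(u)\|_L\le\frac n4+\frac n{12}=\frac n3,\qquad\|y(u)\|_L\le9n .$$
Points of the cell that are $n$-separated in $\|\cdot\|_L$ therefore have $(n/3)$-separated images in a ball of radius $9n$ of $F^\perp$. By Fact A1 with $\theta=1/27$, there are at most $109^j$ of them.

Summing over cells gives $e^n\le(65\cdot109)^j\le e^{9j}$. Hence $n\le81C_0^2c_0n+9\le n/2+9$, which contradicts $n\ge20$.

*Part 2: inflation.*

Since $\Phi\le w$, we can fix $\tau_0\in(0,1)$ so small that
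$$\Phi(\sqrt{\tau_0}K_0)+\Phi(\sqrt{\tau_0}L_0)\le c_0n\tau_0^{1/4}.$$
Consider the triples $(\tau,A,A')$ that satisfy
$$\tau_0\le\tau\le1,\qquad A^\top A'=\tau I,\qquad\|A\|_{\rm op},\|A'\|_{\rm op}\le\frac\tau{\sqrt{\tau_0}},\qquad\Phi(AK_0)+\Phi(A'L_0)\le c_0n\tau^{1/4}.$$
They form a nonempty compact set. Fix a triple with the largest $\tau$, let $(K,L)$ be the corresponding pair, and put $k\triangleq c_0n\tau^{1/4}$. By (5), $\tau<1$.

Let $\Pi$ be an orthogonal projection and $\Pi^\perp=I-\Pi$. Note that $(I+s\Pi)(I+s\Pi^\perp)=(1+s)I$. For small $s>0$, the triple
$$\bigl((1+s)\tau,\ (I+s\Pi)A,\ (I+s\Pi^\perp)A'\bigr)$$
therefore meets the first three constraints. By maximality of $\tau$ it violates the fourth, so Lemma 6 gives
$$k(1+s)^{1/4}<k+s\bigl[\operatorname{tr}(\Pi M_K)+\operatorname{tr}(\Pi^\perp M_L)\bigr]+s^2d .$$
Letting $s\to0$ shows that the bracket is at least $k/4$.

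Now let $\Pi$ project onto the span of the eigenvectors of $M_K-M_L$ with negative eigenvalue. Let $1\ge\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M_LM_K$, and write $\|\cdot\|_*$ for the trace norm. Then
$$\frac k4\le\frac{\operatorname{tr}M_K+\operatorname{tr}M_L-\|M_K-M_L\|_*}2\le\operatorname{tr}\bigl(M_K^{1/2}M_L^{1/2}\bigr)\le\bigl\|M_K^{1/2}M_L^{1/2}\bigr\|_*\le\sum_i\sqrt{\sigma_i}.$$
The second inequality is Fact A4. The last is Fact A5, because the squared singular values of $M_K^{1/2}M_L^{1/2}$ are the eigenvalues of $M_LM_K$.

Fix $\eta\in(0,1/3]$, depending only on $p$, such that $\beta\triangleq1+3\eta<1/p$. Let $\kappa=k/8$. The indices $i\le\kappa$ contribute at most $\kappa$ to the last sum, so $\sum_{i>\kappa}\sqrt{\sigma_i}\ge\kappa$. On the other hand,
$$\sum_{i>\kappa}(\kappa/i)^{1+\eta}\le(1+1/\eta)\,\kappa\qquad\text{for every real }\kappa>0 .$$
Hence there is an integer $m>\kappa$ such that
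$$\sigma\triangleq\sigma_m\ge c\,\rho^{2+2\eta},\qquad\text{where}\quad\rho\triangleq\frac\kappa m=\frac{c_0}8\,\tau^{1/4}\,\frac nm<1 .\tag{6}$$

*Part 3: an approximate copy of linear regression in $\mathbb R^m$.*

Take a singular value decomposition $M_LM_K=\sum_i\sigma_i\,a_i'a_i^\top$, and define
$$S_K\xi\triangleq\sum_{i\le m}\frac\sigma{\sigma_i}\,\xi_ia_i,\qquad S_L\xi\triangleq\sum_{i\le m}\xi_ia_i' .$$
Both maps have operator norm at most $1$, and
$$S_L^\top M_LM_KS_K=\sigma I_m .\tag{7}$$
Let $\ell$ be the least positive integer with $\zeta\triangleq\ell2^{-\ell}\le10^{-6}\sigma$. By (6), $\ell\le C\log(e/\rho)$, and so $\ell^2\le C\rho^{-\eta}$. Lemma 7 provides maps
$$u(\xi)=M_KS_K\xi+e_K(\xi)\in2\ell K,\qquad v(\xi)=M_LS_L\xi+e_L(\xi)\in2\ell L .$$
Since $\Phi(K)+\Phi(L)\le k$, the variable
$$Z\triangleq|M_KS_K\xi|^2+|M_LS_L\xi|^2+\zeta^{-2}\bigl(|e_K(\xi)|^2+|e_L(\xi)|^2\bigr)$$
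has mean at most $4k$. The set $\Omega=\{Z\le8k\}\subseteq\mathbb R^m$ thus has Gaussian measure at least $1/2$. Using (7) and $k\le8m$, we get for all $\xi,\xi'\in\Omega$
$$\bigl|\langle u(\xi),v(\xi')\rangle-\sigma\langle\xi,\xi'\rangle\bigr|\le24k\zeta\le\frac{\sigma m}{800},\qquad|e_K(\xi)|\le\zeta\sqrt{8k}\le\frac{\sigma\sqrt m}{40}.\tag{8}$$

By Fact A2, a ball of radius $\sqrt m/10$ has Gaussian measure at most $(\sqrt e/10)^m<e^{-m}/2$. So $\Omega$ contains a $(\sqrt m/10)$-separated set $\Xi$ with at least $e^m$ elements. For each $\xi\in\Xi$, choose $\varphi_\xi\in\mathcal G-\mathcal G$ such that $u(\xi)=2\ell\,(n/\varepsilon)\,A\varphi_\xi$.

*Part 4: the dimension $m$ is of order $n$.*

Let $\xi\ne\xi'$ belong to $\Xi$. By (8), (4) and the inclusion $v(\xi)-v(\xi')\in4\ell L$,
$$\frac{\sigma m}{200}\le\bigl\langle u(\xi)-u(\xi'),\,v(\xi)-v(\xi')\bigr\rangle\le8\ell^2\tau\,\frac n\varepsilon\,\|\varphi_\xi-\varphi_{\xi'}\|_\infty .$$
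The functions $\varphi_\xi$ are therefore at pairwise sup distance at least
$$\Delta\triangleq\frac{\varepsilon\,\sigma m}{1600\,\ell^2\tau n}\ge c\,\varepsilon\,\frac{\rho^{2+3\eta}\,m}{\tau n}\ge c\,\varepsilon\,\tau^{-1/4}\Bigl(\frac nm\Bigr)^\beta .\tag{9}$$
The last step uses the value of $\rho$ in (6), together with $2+3\eta\le3$ and $\tau\le1$. We also have $\Delta\le8\varepsilon$, because $\|\varphi_\xi\|_\infty\le4\varepsilon$.

The differences of elements of a $(\Delta/8)$-net of $\mathcal F$ form a $(\Delta/4)$-net of $\mathcal F-\mathcal F$. Each ball of the latter net contains at most one $\varphi_\xi$. The growth assumption, with $t=8\varepsilon/\Delta$, now gives
$$m\le2\log\mathcal N_\infty(\mathcal F,\Delta/8)\le2Dn\,(8\varepsilon/\Delta)^p\le Cn\,(m/n)^{\beta p}.$$
Since $\beta p<1$, we obtain $m\le Cn$. Comparing (9) with $\Delta\le8\varepsilon$ then yields both $m\ge cn$ and $\tau\ge c$. It follows from (6) that $\rho\ge c$, $\sigma\ge c$ and $\ell\le C$.

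*Part 5: the input distribution.*

Write $P_L(G)=A'b(G)$, where $\|b(G)\|_1\le1$. Let $\mu$ be a probability on $\mathcal X_0$ with $\mu(x)\ge\mathbb E|b_x(G)|$ for every $x$. For any $\varphi\in\mathbb R^d$, the inequalities of Bessel and Cauchy–Schwarz give
$$|M_LA\varphi|^2\le\mathbb E\langle A\varphi,P_L(G)\rangle^2=\tau^2\,\mathbb E\langle\varphi,b(G)\rangle^2\le\|\varphi\|_{L_2(\mu)}^2 .$$
For $\xi\ne\xi'$ in $\Xi$, we deduce from (7), (8) and $\|S_L^\top M_L\|_{\rm op}\le1$ that
$$\frac{2\ell n}\varepsilon\,\|\varphi_\xi-\varphi_{\xi'}\|_{L_2(\mu)}\ge\bigl|S_L^\top M_L\bigl(u(\xi)-u(\xi')\bigr)\bigr|\ge\sigma|\xi-\xi'|-\frac{\sigma\sqrt m}{20}\ge\frac{\sigma\sqrt m}{20}.$$
By Part 4, the $\varphi_\xi$ are thus at pairwise $L_2(\mu)$ distance at least $8\delta$, with $\delta=c\,\varepsilon/\sqrt n$.

A maximal $\delta$-separated subset of $\mathcal F$ is a $\delta$-net. Taking differences as in Part 4 shows that it has at least $e^{m/2}\ge e^{cn}$ elements. This proves the first claim, and Lemma 1 gives the second. ∎

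## 3 Convex classes that attain the lower bounds

### 3.1 Ellipsoids, for $p<1$

Let $\mathcal X$ be the unit ball of $\ell_2$. Let $\mathcal E_p$ consist of the linear forms $x\mapsto\langle\theta,x\rangle$ with $\sum_{i\ge1}i^{2/p}\theta_i^2\le1/4$. The sup norm of such a form is $|\theta|$. Hence $\mathcal E_p$ satisfies (1), by the classical estimate for the entropy of ellipsoids (Kolmogorov and Tikhomirov, 1961).

The upper bound is routine. It uses the two-level scheme of Gaillard and Gerchinovitz (2015), with gradient descent at the lower level.

**Theorem 8.** *For every $p>0$ there is $C$ such that $V_T(\mathcal E_p)\le C\,T^{p/(2p+2)}$ for all $T\ge1$.*

**Proof.** Let $\gamma=T^{-1/(2p+2)}/8$ and take a smallest $\gamma$-net. From each of its points, run projected online gradient descent in the ball of radius $\gamma$ around that point. Predictions stay in $[-1,1]$ and gradients have norm at most $4$. Each run therefore has regret at most $4\gamma\sqrt T$ against its ball (Zinkevich, 2003). Aggregating the runs by Fact A6 gives
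$$V_T(\mathcal E_p)\le8\log\mathcal N_\infty(\mathcal E_p,\gamma)+4\gamma\sqrt T\le C\,T^{p/(2p+2)}.\qquad∎$$

### 3.2 Mixing cubes and $\ell_1$-balls, for $p\ge1$

**The class.** Let $n_j=\lceil2^{jp}\rceil$ for $j\ge1$, and let $J$ be any set of positive integers. The domain is a disjoint union of finite blocks $\mathcal X_j$. Block $j$ has $n_j$ points if $j\notin J$, and $2^{n_j}$ points if $j\in J$. Let $\mathcal F_J$ be the convex class of all $f$ such that
$$|f|\le2^{-j}\ \text{ on }\mathcal X_j\text{ for every }j\notin J,\qquad\sum_{j\in J}2^j\sum_{x\in\mathcal X_j}|f(x)|\le1 .$$
The order of the entropy does not depend on which scales belong to $J$.

**Lemma 9.** *If $p\ge1$, then $\mathcal F_J$ satisfies (1) with a constant $\Lambda$ depending only on $p$.*

**The forecaster.** Each point $x$ gets its own exponentially weighted average, updated only when $x_t=x$. Its experts are the constants $i/T$ for integers $|i|\le T$. The prior gives mass $1-1/(2T)$ to zero and $1/(4T^2)$ to every other constant. Let $\nu_x$ be the number of visits to $x$, and let $\lambda=1+16\log(2T)$.

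**Lemma 10.** *For every function $f$, this forecaster satisfies*
$$\sum_{t=1}^T(y_t-\hat y_t)^2-\sum_{t=1}^T\bigl(y_t-f(x_t)\bigr)^2\le8+\sum_x\min\bigl\{\lambda,\ 2|f(x)|\sqrt{\lambda\nu_x}\bigr\}.$$

Both lemmas are proved in Appendix B.3.

**Theorem 11.** *For every $p\ge1$ there are $\Lambda$ and $C$ with the following property. For every $T_1\ge2$, some convex class $\mathcal F$ satisfies (1) and*
$$V_T(\mathcal F)\le C\,T^{p/(3p+2)}\log T$$
*at $T=T_1$ and at infinitely many other horizons.*

**Proof.** Write $\alpha=p/(3p+2)$. For a horizon $T$, set
$$j_T=\Bigl\lceil\frac{\log_2T}{3p+2}\Bigr\rceil,\qquad W_T=\{j:j_T<j<\log_2T\}.$$
Choose $T_1<T_2<\cdots$ inductively, so that the sum of $2^{n_j}$ over $j\in W_{T_1}\cup\dots\cup W_{T_{i-1}}$ is at most $T_i^\alpha$. Let $J=\bigcup_iW_{T_i}$. By Lemma 9, $\mathcal F_J$ satisfies (1).

Fix $T=T_i$ and $f\in\mathcal F_J$. We split the sum in Lemma 10 into three groups of blocks.

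- *Blocks with $j\le j_T$.* Those that belong to $J$ come from earlier windows. So these blocks contain at most $T^\alpha+\sum_{j\le j_T}n_j\le CT^\alpha$ points, and each point contributes at most $\lambda$.
- *Blocks with $j\in W_T$.* Here $\sum_x|f(x)|\le2^{-j_T}\le T^{-1/(3p+2)}$. By the bound $\min\{a,b\}\le a^{1/3}b^{2/3}$ and Hölder's inequality, their contribution is at most
$$2\lambda\sum_x|f(x)|^{2/3}\nu_x^{1/3}\le2\lambda\Bigl(\sum_x|f(x)|\Bigr)^{2/3}T^{1/3}\le2\lambda T^\alpha .$$
- *The remaining blocks.* Here $|f|\le1/T$. Since $\sum_x\sqrt{\nu_x}\le T$, they contribute at most $2\sqrt\lambda$.

Adding the three contributions concludes the proof. ∎

**Remark 2.** For $p<1$, Corollary 5 and Theorem 8 match up to a constant, with a single class for all horizons. For $p\ge1$ a factor $\log T$ remains. The example then matches the lower bound along a sequence of horizons, and we do not claim that it does so at all horizons. This is enough to show that the exponent in Corollary 5 cannot be raised, even if $c$ and $T_0$ may depend on the class.

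**Remark 3.** Convexity cannot be dropped. For any $p>0$, give every block $2^{n_j}$ points. Take the class made of zero and of the functions $2^{-j}\mathbb I_{\{x\}}$ with $j\ge1$ and $x\in\mathcal X_j$. It satisfies (1). Each of its elements has at most one nonzero value, so Lemma 10 gives $V_T\le\lambda+8=\mathcal O(\log T)$.

## Appendix A. Classical tools: a short reminder

**Fact A1** (volumetric bound). The unit ball of a normed space of dimension at most $m$ can be partitioned into at most $(1+4/\theta)^m$ sets of diameter at most $\theta$.

**Fact A2.** A Euclidean ball of radius $\delta\sqrt m$ in $\mathbb R^m$ has volume at most $(\sqrt{2\pi e}\,\delta)^m$. Its standard Gaussian measure is therefore at most $(\sqrt e\,\delta)^m$.

**Fact A3** (low $M^*$ estimate; Pajor and Tomczak-Jaegermann, 1986). There is an absolute constant $C_0$ with the following property. For every body $K\subseteq\mathbb R^d$ and every integer $j\ge1$, there is a subspace $E$ of codimension at most $j$ such that $|u|\le C_0\,w(K)/\sqrt j$ for all $u\in K\cap E$.

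**Fact A4** (Powers and Størmer, 1970). Positive semidefinite matrices $M,M'$ satisfy $\operatorname{tr}\bigl[(M^{1/2}-M'^{1/2})^2\bigr]\le\|M-M'\|_*$.

**Fact A5** (Weyl's majorant theorem; Bhatia, 1997, Chapter II). A square matrix with eigenvalues $\lambda_i$ and singular values $\sigma_i$ satisfies $\sum_i|\lambda_i|^q\le\sum_i\sigma_i^q$ for every $q>0$.

**Fact A6** (Cesa-Bianchi and Lugosi, 2006, Chapter 3). For labels and predictions in $[-1,1]$, the square loss is $1/8$-exp-concave. The exponentially weighted average with rate $1/8$ and prior $\pi$ thus has regret at most $8\log(1/\pi_i)$ against expert $i$.

## Appendix B. Omitted proofs

### B.1 Proofs of Lemmas 1 and 2

**Proof (of Lemma 1).** Let $f_1,\dots,f_N\in\mathcal F$ be $\delta$-separated in $L_2(\mu)$. Draw an index $I$ uniformly. Draw the inputs i.i.d. from $\mu$, and draw labels $y_t\in\{-1,1\}$ with conditional mean $f_I(x_t)$. Let $P_i$ be the law of the data $Z$ given $I=i$. Every forecaster satisfies
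$$\mathbb E\operatorname{Reg}_T(\mathcal F)\ge\mathbb E\sum_t\bigl(\hat y_t-f_I(x_t)\bigr)^2 .$$

Let $Q$ be the law of the data when the conditional mean of $y_t$ is instead $\hat y_t$ clipped to $[-1/2,1/2]$. For $a,b\in[-1/2,1/2]$, the relative entropy between signs with means $a$ and $b$ is at most $(a-b)^2/(1-b^2)\le\frac43(a-b)^2$. By the chain rule,
$$\mathbb E\operatorname{Reg}_T(\mathcal F)\ge\frac34\,\mathbb E\log\frac{P_I(Z)}{Q(Z)}.$$

Set $r(i\mid z)=\sqrt{P_i(z)}/\sum_j\sqrt{P_j(z)}$. The relative entropy of $P_i(z)/N$ with respect to $Q(z)\,r(i\mid z)$ is nonnegative. Combined with Jensen's inequality, this gives
$$\mathbb E\log\frac{P_I(Z)}{Q(Z)}\ge-\mathbb E\log\frac1N\sum_j\sqrt{\frac{P_j(Z)}{P_I(Z)}}\ge-\log\frac1{N^2}\sum_{i,j}\sum_z\sqrt{P_i(z)P_j(z)}.$$
The Hellinger affinity of signs with means $a$ and $b$ is at most $1-(a-b)^2/8$. For $i\ne j$, the innermost sum is therefore at most $e^{-T\delta^2/8}$. The right-hand side is thus at least
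$$-\log\bigl(1/N+e^{-T\delta^2/8}\bigr)\ge\min\{\log N,\,T\delta^2/8\}-\log2 .\qquad∎$$

**Proof (of Lemma 2).** Let $\pi$ be the quotient map by $E$. The set $\pi K$ is the unit ball of a norm on its span, which has dimension at most $m$. Partition it by Fact A1 with $\theta=1/16$, and pull the partition back to $K$. If $u,u'$ share a cell, then $\pi(u-u')=\pi(u_1)/16$ for some $u_1\in K$. Hence $u-u'-u_1/16\in3K\cap E$. ∎

### B.2 Proofs of Lemmas 6 and 7

**Proof (of Lemma 6).** The function $\phi(z)=\max_{u\in K}\{\langle u,z\rangle-|u|^2/2\}$ is convex, and its gradient is the $1$-Lipschitz map $P_K$. The Jacobian of $P_K$ is therefore, almost everywhere, symmetric with spectrum in $[0,1]$. By Gaussian integration by parts, $M_K$ is the mean of this Jacobian. This proves the first claim.

Since $0\in K$, we have $\langle P_K(z),z\rangle\ge|P_K(z)|^2$. Hence $\phi(z)\ge|P_K(z)|^2/2$, which is the second claim.

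Finally, $|(I+s\Pi)u|\ge|u|$ for every $u$. Using the Lipschitz property of $\nabla\phi$, we get
$$\Phi\bigl((I+s\Pi)K\bigr)\le\mathbb E\,\phi(G+s\Pi G)\le\Phi(K)+s\,\mathbb E\langle P_K(G),\Pi G\rangle+s^2d/2 .$$
The last expectation equals $\operatorname{tr}(\Pi M_K)$. ∎

**Proof (of Lemma 7).** Decompose $P_K=\sum_{q\ge0}H_q$ into Hermite components, where $H_q$ has degree $q$. Then $H_1(z)=M_Kz$. For $|t|\le1$, the Ornstein–Uhlenbeck average
$$U_t(z)\triangleq\mathbb E\,P_K\bigl(tz+\sqrt{1-t^2}\,G\bigr)$$
takes values in $K$, and it equals $\sum_qt^qH_q$ in $L_2$.

By Bernstein's inequality, every polynomial $Q$ of degree at most $\ell$ satisfies $|Q'(0)|\le2\ell\max_{|t|\le1/2}|Q(t)|$. By the Hahn–Banach and Riesz theorems, there is thus a signed measure $\omega$ on $[-1/2,1/2]$, of total variation at most $2\ell$, such that
$$\int t^q\,d\omega(t)=\mathbb I_{q=1}\qquad\text{for }0\le q\le\ell .$$
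Its moments of order $q>\ell$ are at most $\ell2^{-\ell}$ in absolute value. The map $R=\int U_t\,d\omega(t)$ takes values in $2\ell K$, because $K$ is convex and symmetric. By orthogonality of the $H_q$ and Lemma 6,
$$\mathbb E|R(G)-M_KG|^2\le(\ell2^{-\ell})^2\cdot2\Phi(K),\qquad\mathbb E|M_KG|^2\le2\Phi(K).$$

Now realize $G$ as $S\xi+(I-SS^\top)^{1/2}G'$, with $G'$ a standard Gaussian vector independent of $\xi$. Set $u(\xi)=\mathbb E[R(G)\mid\xi]\in2\ell K$. Since $\mathbb E[M_KG\mid\xi]=M_KS\xi$, both claims follow from Jensen's inequality. ∎

### B.3 Proofs of Lemmas 9 and 10

**Proof (of Lemma 9).** *Lower bound.* For each $j$, the class contains $2^{n_j}$ functions supported on $\mathcal X_j$ at pairwise distance at least $2^{-j}$. Take the largest $j$ with $2^{-j}>2\varepsilon$. Then $2^{-j}\le4\varepsilon$, so
$$\log\mathcal N_\infty(\mathcal F_J,\varepsilon)\ge n_j\log2\ge(4\varepsilon)^{-p}\log2 .$$

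*Upper bound.* Round every value of $f\in\mathcal F_J$ toward zero, to an integer multiple $k_x\varepsilon$ of $\varepsilon$. The result belongs to $\mathcal F_J$, is within $\varepsilon$ of $f$, and vanishes on the blocks with $2^j>1/\varepsilon$. We count the possible results.

On the blocks outside $J$, the logarithm of their number is at most
$$\sum_{j:\,2^j\le1/\varepsilon}n_j\log\frac{3}{2^j\varepsilon}\le C\varepsilon^{-p}.$$

On the blocks in $J$, the assumption $p\ge1$ gives $n_j\le2\cdot2^j\varepsilon^{1-p}$ whenever $2^j\le1/\varepsilon$. Therefore $\sum_{j\in J}n_j\sum_{x\in\mathcal X_j}|k_x|\le2\varepsilon^{-p}$. The number of integer vectors with this property is at most
$$e^{4\varepsilon^{-p}}\prod_{j\in J}\Bigl(\sum_{k\in\mathbb Z}e^{-2n_j|k|}\Bigr)^{2^{n_j}}\le\exp\Bigl(4\varepsilon^{-p}+3\sum_{j\ge1}(2/e^2)^{n_j}\Bigr)\le\exp\bigl(4\varepsilon^{-p}+2\bigr).\qquad∎$$

**Proof (of Lemma 10).** Fix a visited point $x$, and let $\bar y$ be the mean of its labels. On the rounds with $x_t=x$, a constant prediction $a$ loses $\nu_x(a-\bar y)^2$ more than $\bar y$ does. Put $z=\sqrt{\nu_x}\,\bar y$ and $b=\sqrt{\nu_x}\,f(x)$.

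Apply Fact A6 to the expert $0$ and to the expert nearest to $\bar y$. The forecaster loses at most $\min\{z^2+8/T,\,\lambda\}$ more than $\bar y$. With $s=\min\{|z|,\sqrt\lambda\}$, its regret against $f$ on these rounds is therefore at most
$$\frac8T+s^2-(z-b)^2\le\frac8T+s^2-(s-|b|)_+^2\le\frac8T+\min\bigl\{\lambda,\ 2|b|\sqrt\lambda\bigr\}.$$
Summing over the at most $T$ visited points proves the lemma. ∎
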